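# Nonparametric regression with moving linear directions: oracle rates and a pointwise obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate that enters a regression function linearly does not affect the exponent of the nonparametric rate. We show that this remains true, for the integrated risk, when the linear directions are unknown and change from point to point. Suppose that the domain is partitioned, up to a null set, into flat leaves of codimension $k$ with locally Lipschitz directions. Suppose also that the $s$-smooth regression function is a polynomial of degree at most $q$ on each leaf. No bound is imposed on how fast the leaves turn. For Gaussian errors and any bounded design density on a cube of fixed dimension $d$, we obtain the risk $O((\log n/n)^{2s/(2s+k)})$, for every $s>0$. For standard Gaussian covariates, $q\ge1$ and a moment condition on the local Hölder norm, the minimax risk is $\min(1,d^q/n)^{2s/(2s+k)}$ up to powers of $\log n$, uniformly in $d\ge k+q$. Knowledge of the leaves would improve these worst-case rates only by logarithms. At a fixed point the conclusion fails: for $2\le k<d$, twisting leaves force a risk of order at least $n^{-2s/(2s+k+1)}$.

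**Keywords:** multivariate nonparametric regression, nonlinearity sparseness, oracle rate, ruled functions.

**AMS classifications:** 62G08, 62C20, 53C12.

## 1. Introduction

Consider $n$ independent observations $(X_i,Y_i)$ from the model

$$Y_i=m(X_i)+\varepsilon_i. \tag{1}$$

The covariates have law $P_X$ on an open set $\Omega\subseteq\mathbb R^d$, and the errors are $N(0,\sigma^2)$, independent of the covariates. We measure the error of an estimator by

$$\mathcal R(\hat m,m)=E\int(\hat m-m)^2\,dP_X .$$

If $m$ is only known to be $s$-smooth, the optimal order is $n^{-2s/(2s+d)}$ (Stone, 1982).

Building on the RODEO of Lafferty and Wasserman (2008), Giordano and Parrella (2014) proposed to count only the *nonlinear* covariates. The others may be relevant and may interact, but their bandwidths need not shrink. With $k$ nonlinear covariates and a uniform design, they state a squared error $O_p(n^{-4/(4+k)})$ at a point. For other designs, $k$ is replaced by the number of all relevant covariates. Their notion of linearity is tied to the coordinate axes, as is that of Giordano et al. (2020). Index models free the directions from the axes but keep them fixed (Fan et al., 2003; Goldenshluger and Lepski, 2009).

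The closest results on moving directions concern functions of the nearest point projection onto a $k$-dimensional manifold. Cloninger and Klock (2021) treat links with Hölder exponent at most one. Wu and Maggioni (2024) and Saidi and Kuchibhotla (2026) treat curves. Wu and Maggioni (2026) reach $n^{-4/(4+k)}$, up to logarithms, with an efficient algorithm. They take $s=2$, at least $k$ responses and a link of full rank outside a finite set. In these models the function is constant along the normal spaces of a manifold, whose curvature limits how fast the spaces turn.

We ask whether the existence of a partition into linear directions is enough by itself. We call a function with such a partition *ruled*. The directions need not be normal to any manifold, and their regularity is assumed only qualitatively. Our results are the following.

- In fixed dimension, with a bounded design density on the cube, ruled functions can be estimated at the $k$-dimensional rate, up to a logarithm, at every smoothness (Theorem 1).
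- With Gaussian covariates and a moment condition on the smoothness, we find the minimax risk jointly in $n$ and $d$, up to logarithms (Theorem 2). When $m$ is affine on the leaves, a sample size nearly linear in $d$ suffices.
- For $2\le k<d$, the pointwise oracle rate cannot be attained, and the loss is a power of $n$ (Theorem 3).
- If $m$ is only smoother along the leaves than across them, the classical anisotropic rate holds on the cube, up to a logarithm (Theorem 4).

Section 2 defines ruled functions and section 3 describes the estimator. The main results are in section 4, and section 5 removes the polynomial assumption. The formal assumptions and all proofs are in the appendix.

## 2. Fundamentals of ruled functions

For $s>0$ put $r=\lceil s\rceil-1$. Using operator norms for the derivatives, define

$$\|m\|_{s,B}=\max_{j\le r}\sup_B\|D^jm\|+\sup_{x\ne x'\in B}\frac{\|D^rm(x)-D^rm(x')\|}{|x-x'|^{s-r}} .$$

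On a segment $[x,x']\subset B$, the Taylor polynomial of degree $r$ at $x$ has error at most $\|m\|_{s,B}|x-x'|^s$. We write $|B|$ for volume and $[u]_M$ for the truncation of $u$ to $[-M,M]$. Throughout, $1\le k<d$ and $n\ge3$.

**Definition.** A *ruling of codimension $k$* of $\Omega$ is a locally Lipschitz field $V$ of $(d-k)$-dimensional subspaces, defined on an open set $G\subseteq\Omega$ with $|\Omega\setminus G|=0$, that has the following property. For $x\in G$, let the *leaf* $L_x$ be the connected component of $(x+V(x))\cap\Omega$ that contains $x$. Then $L_x\subset G$, and $V$ is constant on $L_x$.

The function $m$ is *$(k,q)$-ruled* if, for some such ruling, it is a polynomial of degree at most $q$ on every leaf.

The leaves partition $G$. The Lipschitz constants of $V$ enter none of our bounds. The definition covers the following cases.

(a) *Nonlinearity sparseness.* The leaves are parallel to the axes of the linear and irrelevant covariates, and $q$ is the largest order of interaction among them.

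(b) *Index models.* Multi-index, partially linear index and varying-coefficient models have a constant, unknown $V$.

(c) *Manifold-index models.* Here $\Omega$ is a tube around a closed $C^2$ submanifold, with radius below the reach. The leaves are the normal discs and $q=0$.

(d) *Sequential indices.* The function $F(x_1,v(x_1)^Tx)$ is $(2,0)$-ruled for every locally Lipschitz unit vector $v(x_1)\perp e_1$.

(e) *Hessians of low rank.* Let $m\in C^3$ have a Hessian of rank $k$ almost everywhere, and hence of rank at most $k$ everywhere. Put $V(x)=\ker D^2m(x)$ where the rank is $k$. By Hartman and Nirenberg (1959, Lemma 2), $\nabla m$ is constant on $L_x$ and the rank equals $k$ throughout $L_x$. So $m$ is $(k,1)$-ruled.

Flatness cannot simply be dropped, since every smooth function without critical points is constant on the leaves of a curved foliation of codimension one. Moreover, example (d) shows that the family of rulings is not totally bounded. The usual argument, which takes a finite net of index maps and estimates a link for each of them, is therefore unavailable.

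## 3. The local rational aggregation method

Our procedure, called LRA, does not estimate the ruling. It combines local fits over all centres and bandwidth matrices.

Fix integers $K,D,q$ and a level $M$. A *window* is a set

$$T=\{x:|Ax-c|\le1\},\qquad A\in\mathbb R^{K\times d},\ c\in\mathbb R^K. \tag{2}$$

The matrix $A$ acts as an inverse bandwidth matrix, with infinite bandwidths allowed. A *fit* is a function $g=[P/Q]_M$, set to zero where $Q=0$, with

$$P(x)=\sum_{|\beta|\le D}(Ux)^\beta P_\beta(x),\qquad Q(x)=Q_0(Ux). \tag{3}$$

Here $U\in\mathbb R^{K\times d}$, the $P_\beta$ are polynomials of degree at most $q$, and $Q_0$ is a polynomial of degree at most $D$. Both families are invariant under invertible affine maps.

Let $\mu$ be the uniform law on $\Omega$ if $\Omega$ is bounded, and the standard Gaussian law $\gamma$ if $\Omega=\mathbb R^d$. The *dictionary* $\mathcal E$ is a smallest set of pairs such that, for every window $T$ and fit $g$, some $(T',g')\in\mathcal E$ satisfies

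$$\mu(T\triangle T')\le 1/n,\qquad \int|g-g'|\,d\mu\le M/n. \tag{4}$$

It does not depend on the data.

> 1. Put $\eta=(\sigma^2+8M^2)^{-1}$ and $w_1(T,g)=1$ for all $(T,g)\in\mathcal E$.
> 2. For $i=1,\dots,n$:
>
>    a) let $\hat m_i(x)$ be the $w_i$-weighted mean of $g(x)$ over the pairs with $x\in T$, or zero if there is no such pair;
>
>    b) set
>    $$w_{i+1}(T,g)=w_i(T,g)\exp\Big\{\tfrac\eta2\,1_T(X_i)\big[(Y_i-\hat m_i(X_i))^2-(Y_i-g(X_i))^2\big]\Big\}.$$
> 3. Output $\hat m=n^{-1}\sum_{i=1}^n\hat m_i$.

Table 1: The LRA algorithm

The update is a form of the sleeping experts method of Freund et al. (1997). Chatterjee and Goswami (2022) used that method to bound the risk simultaneously on many regions, and Lemma 1 is a bound of this known type. Two geometric facts turn it into a rate.

First, the transverse Taylor coefficients of a ruled function are *rational functions of bounded degree* along almost every leaf (Lemma 3). So a single fit approximates $m$ to order $\delta^s$ on a whole tube of width $\delta$ around the leaf. This holds even if the neighbouring leaves exit the tube almost at once.

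Second, a nonnegative function with small averages on all these tubes has a small integral (Lemma 4). The reason is that Lebesgue measure has polynomial conditional densities on the leaves (Lemma 2). The Jacobian computation behind this is familiar from optimal transport (Caffarelli et al., 2002; Ciosmak, 2021). It can fail for partitions that are merely measurable (Ambrosio et al., 2004).

From now on, $N=\binom{k+r}{k}$ and $D$ is a fixed integer with $D\ge Nr$.

## 4. Theoretical results

Assumptions (A1)–(A4) are listed in the appendix. (A1) is model (1), and (A2) says that $m$ is $(k,q)$-ruled. (A3) requires $\|m\|_{s,\Omega}\le M$ and a bounded design density, supported either on the unit cube or away from the boundary of a bounded domain.

**Theorem 1** (oracle rate)**.** *Under (A1)–(A3), the LRA estimator with $K=d$ satisfies*

$$\mathcal R(\hat m,m)\le C\Big(\frac{\log n}{n}\Big)^{2s/(2s+k)},$$

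*where $C$ depends neither on $m$ nor on its ruling. For the uniform design on the cube, every estimator has maximal risk at least $c\,n^{-2s/(2s+k)}$ over this class, even if it is given the ruling.*

**Remark 1** (adaptation). The procedure uses $k$ and $s$ only through the condition $D\ge Nr$. Hence one estimator attains the bound for all $k<d$ and for all $s$ and $q$ below fixed limits. The design density need not be known, smooth or bounded below. The dictionary has $n^{O(1)}$ elements, so $\hat m(x)$ takes polynomially many operations once it is tabulated. The exponent is large, and we do not claim that the algorithm is practical. We do not know whether the logarithm is necessary.

**Remark 2** (rank of the Hessian). By example (e), Theorem 1 applies to $C^3$ functions whose Hessian has rank $k$ almost everywhere. It also applies to real-analytic functions on the cube with Hessian rank at most $k$, since their rank is almost everywhere constant. In both cases only $\|m\|_{s,\Omega}$ has to be bounded. We make no claim for general functions whose rank takes several values on sets of positive measure.

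The next result lets the number of covariates diverge. Assumption (A4) requires a bounded design density with respect to $\gamma$, a stretched exponential moment for the local Hölder norm of $m$, and $q\ge1$, $d\ge k+q$.

**Theorem 2** (diverging number of covariates)**.** *Put $\pi_{n,d}=\min(1,d^q/n)^{2s/(2s+k)}$. Under (A1), (A2) and (A4), the LRA estimator with $K=k(N+1)$ and $M=((k+1)\log n)^{1/\alpha}$ satisfies*

$$\mathcal R(\hat m,m)\le C(\log n)^C\,\pi_{n,d}.$$

*For $P_X=\gamma$, every estimator has maximal risk at least $c(\log n)^{-q}\pi_{n,d}$ over this class, even if it is given the ruling. The constants do not depend on $n$ or $d$.*

The factor $d^q$ is already the cost of the coefficients on known, parallel leaves. Unknown, moving leaves add at most a power of $\log n$. This is a statement about sample size only, since our bound on the size of the dictionary is exponential in $d^q$.

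We now turn to estimation at a point $x_0\in G$, under the uniform design on the cube. Suppose that the leaf through $x_0$ is known. Take a product kernel of order $q$ with fixed bandwidth along the leaf, and of order $r$ with bandwidth $\delta$ across it. The bias is $O(\delta^s)$ and the variance is $O(1/(n\delta^k))$. So the pointwise oracle rate is again $n^{-2s/(2s+k)}$.

**Theorem 3** (failure of the pointwise oracle rate)**.** *Let $2\le k<d$ and $q\ge0$, let the design be uniform on $\Omega=(0,1)^d$, and let $x_0\in\Omega$. Over the class defined by (A1)–(A3),*

$$\inf_{\tilde m}\sup_m E\big(\tilde m(x_0)-m(x_0)\big)^2\ge c\,n^{-2s/(2s+k+1)}.$$

*Every confidence interval for $m(x_0)$ with coverage at least $0.9$ over the class has maximal expected length at least $c\,n^{-s/(2s+k+1)}$.*

**Remark 3.** For $d=k+1$ the bound is sharp, because it is the pointwise rate for all $s$-smooth functions. The linear direction then improves the integrated minimax rate and leaves the pointwise one unchanged. The proof uses the fibration of $\mathbb R^3$ by skew lines that comes from the Hopf fibration (see Ovsienko and Tabachnikov, 2013). For comparison, Serdyukova (2026) proves a logarithmic pointwise loss for unknown but fixed directions. The exact pointwise rate for $d>k+1$, and the case $k=1$, are not settled here.

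## 5. Extension to functions that are smooth along the leaves

The gain does not depend on an exact algebraic identity. Let $s'>s$ and put

$$k^*=k+(d-k)s/s'.$$

**Theorem 4** (anisotropic smoothness in moving directions)**.** *Assume (A1) and (A3) with $\Omega=(0,1)^d$. Suppose that $\|m|_L\|_{s',L}\le M$ on every leaf of some unknown ruling of codimension $k$. There is an estimator, depending on $k,s,s',M,\sigma$, such that*

$$\mathcal R(\hat m,m)\le C(\log n/n)^{2s/(2s+k^*)}$$

*uniformly over this class. For the uniform design, the minimax risk is at least $c\,n^{-2s/(2s+k^*)}$, even if the ruling is given.*

This is the classical anisotropic exponent for known coordinate directions. The estimator uses the update of Table 1 with a much larger dictionary.

## A. Assumptions and proofs

(A1) The observations are i.i.d. from model (1), with $\sigma>0$ known.

(A2) The function $m$ is $(k,q)$-ruled on $\Omega$.

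(A3) The set $\Omega$ is bounded, $\|m\|_{s,\Omega}\le M$, and $P_X$ has a density $f_X\le\kappa$. Either $\Omega=(0,1)^d$, or $f_X$ vanishes within distance $\rho>0$ of $\Omega^c$.

(A4) We have $\Omega=\mathbb R^d$, $dP_X/d\gamma\le\kappa$, $q\ge1$ and $d\ge k+q$. The function $\Lambda(x)=\|m\|_{s,B(x,1)}$ is finite, and $\int\exp(\Lambda^\alpha)\,d\gamma\le b$ for fixed $0<\alpha\le1/q$ and $b>1$.

Constants $c,C$ may depend on $k,q,s,s',D,\sigma$ and on the constants in the assumptions. Under (A3) they may also depend on $d$ and $|\Omega|$.

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). If the $\phi_j$ are orthogonal in $L^2(P_X)$ and $n\|\phi_j\|^2\le\sigma^2$, then the minimax risk over the functions $\sum_j\pm\phi_j$ is at least $c\sum_j\|\phi_j\|^2$.

**Proof of Theorem 1.** Put $\psi(x)=f_X(x)E(\hat m(x)-m(x))^2$, $\Delta=\log n/n$ and $\theta=2s/(2s+k)$.

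Suppose first that $f_X$ vanishes within distance $\rho$ of $\Omega^c$. Let $T$ be one of the ellipsoids of Lemma 4. It is a window contained in $\Omega$, and its orthogonal projection onto the plane of its leaf lies in the leaf. Lemma 3 gives a fit $g$ with $|g-m|\le M(2\delta)^s$ almost everywhere on $T$. Since $|T|\le C\delta^k$, Lemma 1 gives

$$\int_T\psi\le C(\delta^{2s+k}+\Delta).$$

By Lemma 4,

$$\mathcal R(\hat m,m)=\int\psi\le C(\delta^{2s}+\Delta\delta^{-k}),\qquad \delta\le\rho/16 .$$

Take $\delta=\Delta^{1/(2s+k)}$. If this exceeds $\rho/16$, the trivial bound $4M^2$ suffices.

For the cube we use a dyadic decomposition towards the boundary, in the spirit of Guntuboyina and Sen (2013). Split $(0,1)$ into the intervals $[2^{-j},2^{-j+1}]$, $j\ge2$, and their reflections about $1/2$. Their products are boxes $W$ that tile the cube, and

$$\sum_W|W|^u<\infty\quad\text{for every }u>0. \tag{5}$$

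Let $\chi_W$ be the increasing coordinatewise affine map from $[0,1]^d$ onto $W$. It is a contraction and maps $\Omega'=(-1,2)^d$ into the cube. Thus $m\circ\chi_W$ is $(k,q)$-ruled on $\Omega'$, with Hölder norm at most $M$.

Apply Lemmas 3 and 4 on $\Omega'$, with $\rho=1$ and $\psi_W=1_{[0,1]^d}\,\psi\circ\chi_W$. By affine invariance, Lemma 1 applies to the window $\chi_W(T)$ and the fit $g\circ\chi_W^{-1}$. It gives $\int_T\psi_W\le C(\delta^{2s+k}+\Delta/|W|)$. Hence

$$\int_W\psi\le C|W|\big(\delta^{2s}+\delta^{-k}\Delta/|W|\big),\qquad\delta\le1/16.$$

Take $\delta=(\Delta/|W|)^{1/(2s+k)}$ if this is admissible, and use $\psi\le4\kappa M^2$ otherwise. In both cases $\int_W\psi\le C\Delta^\theta|W|^{1-\theta}$. Summing with (5) proves the upper bound.

Every function of the first $k$ coordinates is $(k,0)$-ruled by one fixed ruling. Apply Assouad's lemma to order $h^{-k}$ smooth bumps in these coordinates, with disjoint supports, width $h=n^{-1/(2s+k)}$ and height $c_0h^s$. For small $c_0$, all signed sums belong to the class. The resulting lower bound is $ch^{2s}$. □

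**Proof of Theorem 2.** Put $\ell=\log n$, $R=2\sqrt\ell$ and $\delta=(d^q/n)^{1/(2s+k)}$. Write $u\lesssim v$ for $u\le C\ell^Cv$. The risk is always $\lesssim1$, so for the upper bound we may assume $\delta R^2\le1/2$. Note that $\delta^{2s}\ge1/n$.

*Step 1: truncation.* The set $\mathcal B=\{\Lambda>M\}$ satisfies $\gamma(\mathcal B)\le bn^{-k-1}\le bn^{-2}$. Let $\bar m=[m]_M$. By the Cauchy–Schwarz inequality, $\int(m-\bar m)^2dP_X\le C/n$.

The samples generated by $m$ and $\bar m$ from the same covariates and errors differ with probability at most $nP_X(\mathcal B)\le C/n$. Let $\check m$ be the LRA estimator computed from the second sample, and put

$$\psi=\frac{dP_X}{d\gamma}\,E(\check m-\bar m)^2\le4\kappa M^2 .$$

It suffices to prove $\int\psi\,d\gamma\lesssim\delta^{2s}$.

*Step 2: the conditional densities.* Each leaf is a whole plane $L=a+V$, with $a\perp V$. Let $Z_V$ and $Z_\perp$ be independent standard Gaussian vectors in $V$ and $V^\perp$, and let $\gamma_L$ be the law of $a+Z_V$. After normalization, Lemma 2 gives a probability measure $\nu$ on the regular leaves such that

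$$\int f\,d\gamma=\iint fJ_L\,d\gamma_L\,d\nu(L),\qquad\int J_L\,d\gamma_L=1. \tag{6}$$

A $k\times k$ matrix has $k^2$ entries. So $J_L(a+t)$ is the absolute value of a polynomial of degree at most $k$ in at most $k^2$ orthonormal coordinates $t'$ of $t$. By equivalence of norms, the coefficient norm of this polynomial lies between two positive constants depending only on $k$. It follows that

$$J_L(a+t)\le C(1+|t'|)^k,\qquad EJ_L(a+Z_V/\sqrt\lambda)\ge c\quad(0<\lambda\le1). \tag{7}$$

The second bound holds because the dilation decreases no coefficient in absolute value.

By Carbery and Wright (2001), a polynomial $P$ of degree at most $k$ in a Gaussian vector, with $E|P|=1$, satisfies $\Pr(|P|\le u)\le Cu^{1/k}$. Taking $u=n^{-k}$ and using (6),

$$\int\gamma_L(\mathcal B)\,d\nu\le Cu^{1/k}+\gamma(\mathcal B)/u\le C/n. \tag{8}$$

*Step 3: most leaves pass near the origin.* Apply (6) to $f(x)=\lambda^{d/2}e^{(1-\lambda)|x|^2/2}$, whose integral is one. This gives

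$$1=\lambda^{k/2}\int e^{(1-\lambda)|a|^2/2}\,EJ_L(a+Z_V/\sqrt\lambda)\,d\nu .$$

By (7), $\int e^{(1-\lambda)|a|^2/2}d\nu\le C\lambda^{-k/2}$. With $\lambda=1/\ell$ we obtain

$$\nu(|a|>R)\lesssim n^{-2},\qquad\int_{|a|\le R}e^{|a|^2/2}\,d\nu\lesssim1. \tag{9}$$

*Step 4: one leaf.* Let $\bar\psi(x)=E\psi(\sqrt{1-\delta^2}\,x+\delta Z)$ with $Z\sim\gamma$. Then $\int\bar\psi\,d\gamma=\int\psi\,d\gamma$. Fix a regular leaf with $|a|\le R$. We have

$$\int\bar\psi\,d\gamma_L=E\psi\big(\sqrt{1-\delta^2}\,a+\delta Z_\perp+Z_V\big).$$

With probability at least $1-C/n$ we have $|Z_\perp|\le R$. The argument of $\psi$ then lies in the window $T=\{x:\operatorname{dist}(x,L)\le2\delta R\}$.

On $T$, the component $z$ of $x$ in $V^\perp$ satisfies $\big||z|^2-|a|^2\big|\le4$. So the density of that argument with respect to $\gamma$ is at most $C\delta^{-k}e^{|a|^2/2}$ on $T$. For the same reason, $\gamma(T)\lesssim\delta^ke^{-|a|^2/2}$.

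Let $g$ be the fit given by Lemma 3. Since $2\delta R<1$, we have $|g-\bar m|\le M(2\delta R)^s$ at almost every point of $T$ whose projection on $L$ is outside $\mathcal B$. Under $\gamma$, this projection has law $\gamma_L$ and is independent of $z$. Lemma 1 therefore gives

$$\int_T\psi\,d\gamma\lesssim\gamma(T)\big(\delta^{2s}+\gamma_L(\mathcal B)\big)+d^q/n.$$

Since $\delta^{-k}d^q/n=\delta^{2s}$, we conclude that

$$\int\bar\psi\,d\gamma_L\lesssim\gamma_L(\mathcal B)+\delta^{2s}e^{|a|^2/2}. \tag{10}$$

*Step 5: all leaves.* By (7), $J_L\lesssim1$ where $|t'|\le R$, and $\int_{|t'|>R}J_L\,d\gamma_L\le C/n$. Combining (6), (8), (9) and (10),

$$\int\psi\,d\gamma=\iint\bar\psi J_L\,d\gamma_L\,d\nu\lesssim\frac1n+\int_{|a|\le R}\int\bar\psi\,d\gamma_L\,d\nu\lesssim\delta^{2s}.$$

*Step 6: the lower bound.* Write $x=(z,t)\in\mathbb R^k\times\mathbb R^{d-k}$. Put $H=\binom{d-k}{q}$, which is of order $d^q$, and $h=1/\lceil(n/H)^{1/(2s+k)}\rceil$. Let $\varphi\not\equiv0$ be smooth with compact support in $(0,1)^k$. For signs $\omega_{jS}$ define

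$$m_\omega=c_0\ell^{-q/2}h^s\sum_j\varphi(z/h-j)P_j(t),\qquad P_j(t)=H^{-1/2}\sum_{|S|=q}\omega_{jS}\prod_{i\in S}t_i,$$

where $j$ ranges over $\{0,\dots,h^{-1}-1\}^k$. These functions are $(k,q)$-ruled by one fixed ruling.

We check (A4). Let $\xi_j(t)^2=\sum_{i\le q}\|D^iP_j(t)\|_{HS}^2$, with Hilbert–Schmidt norms. Its mean is $\sum_{i\le q}q!/(q-i)!$. Gaussian hypercontractivity states that $\|P\|_u\le(u-1)^{q/2}\|P\|_2$ for $u\ge2$ and polynomials of degree at most $q$. With Minkowski's inequality it gives $\|\xi_j\|_u\le Cu^{q/2}$. There are at most $2^kn$ indices $j$, so

$$\|\max_j\xi_j\|_u\le\|\max_j\xi_j\|_{u\ell}\le C(u\ell)^{q/2}.$$

On $B(x,1)$, the derivative of $m_\omega$ of order $i\le r+1$ has norm at most $Cc_0\ell^{-q/2}h^{s-i}\max_j\xi_j(t)$. Hence $\Lambda\le Cc_0\ell^{-q/2}\max_j\xi_j$ and $\|\Lambda\|_u\le Cc_0u^{q/2}$. Since $\alpha\le1/q$,

$$\int e^{\Lambda^\alpha}d\gamma\le1+\sum_{i\ge1}\frac{(Cc_0)^{\alpha i}(2i)^{i/2}}{i!}\le b$$

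for small $c_0$.

The $Hh^{-k}$ terms of $m_\omega$ are orthogonal. Each has squared norm of order $c_0^2\ell^{-q}h^{2s+k}/H$, which is at most $\sigma^2/n$ for small $c_0$. Assouad's lemma gives the lower bound $c\ell^{-q}h^{2s}$, and $h^{2s}$ is of order $\pi_{n,d}$. □

**Proof of Theorem 3.** For $j=1,2$ and $u\in\mathbb R^3$, let

$$F_j(u)=\frac{u_1^2+u_2^2}{|u|^2+j^2}.$$

Every derivative of $F_j$ is bounded. The lines

$$u_1+\mathrm iu_2=y\,(j+\mathrm iu_3),\qquad y\in\mathbb C,$$

partition $\mathbb R^3$, and their direction is a smooth function of $u$. On the line with index $y$ we have $F_j=|y|^2/(1+|y|^2)$. So $F_j$ is $(2,0)$-ruled. On the other hand,

$$0\le F_1-F_2=\frac{3(u_1^2+u_2^2)}{(|u|^2+1)(|u|^2+4)}\le\frac3{1+|u|^2}.$$

Thus $F_1-F_2\in L^2(\mathbb R^3)$, while $F_1(e_1)-F_2(e_1)=3/10$.

Write $x-x_0=(u,v,w)\in\mathbb R^3\times\mathbb R^{k-2}\times\mathbb R^{d-k-1}$. Let $\varphi$ be smooth and compactly supported on $\mathbb R^{k-2}$, with $\varphi(0)=1$; it is omitted if $k=2$. With $h=n^{-1/(2s+k+1)}$, put

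$$m_j(x)=c_0h^sF_j(e_1+u/h)\,\varphi(v/h).$$

This function is constant on the leaves formed by a line in $u$, a point in $v$ and all values of $w$. These leaves have dimension $d-k$. For small $c_0$, both functions satisfy (A2) and (A3). Moreover,

$$m_1(x_0)-m_2(x_0)=0.3\,c_0h^s,\qquad n\int(m_1-m_2)^2\le Cc_0^2\,nh^{2s+k+1}=Cc_0^2 .$$

For small $c_0$, Pinsker's inequality shows that the two laws of the sample are within $1/2$ in total variation. Le Cam's two-point inequality gives the risk bound. Under $m_1$, an interval with coverage $0.9$ contains both $m_1(x_0)$ and $m_2(x_0)$ with probability at least $0.3$. This gives the bound on its length. □

**Proof of Theorem 4.** Consider first the functions on $\Omega'=(-1,2)^d$ that satisfy the two smoothness bounds. We claim that, for $\delta\le\delta_0$, their restrictions to $[0,1]^d$ have a uniform $C\delta^s$-net $\mathcal N_\delta$ with

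$$\log|\mathcal N_\delta|\le C\delta^{-k^*}\log(1/\delta). \tag{11}$$

Fix such a function $m$ and its ruling, and put $\mathcal X=[-1/2,3/2]^d$. By Lemma 4 with $\rho=1/2$, every measurable subset of $\mathcal X$ has a fraction at least $c\delta^k$ of its volume in one ellipsoid. Choose ellipsoids greedily. After $C\delta^{-k}\log(1/\delta)$ choices, the uncovered part of $\mathcal X$ has less volume than a ball of radius $\delta$.

Each ellipsoid meets its leaf in a disc of radius $1/8$. Every $x$ with $B(x,\delta)\subset\mathcal X$ is then within $3\delta$ of one of these discs.

For each disc, record an isometric affine parametrization $\iota$, to uniform accuracy $\delta^{\max(s,1)}$. Record also the function $m\circ\iota$, to uniform accuracy $\delta^s$. A Hölder ball of smoothness $s'$ in dimension $d-k$ has uniform $u$-entropy at most $Cu^{-(d-k)/s'}$ (Kolmogorov and Tikhomirov, 1961). So the logarithm of the number of possible records is bounded as in (11).

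If $m'$ has the same record as $m$, then $|m-m'|\le C\delta^s$ on the discs of $m$. Fix a unisolvent set $\{u_j\}$ for polynomials of degree at most $r$ in $\mathbb R^d$. Choose $C_1$ so large that interpolation remains uniformly bounded when each node $C_1u_j$ is moved by at most $3$.

For $x\in[0,1]^d$, there are points of the discs within $3\delta$ of each $x+C_1\delta u_j$. The Taylor polynomial of $m-m'$ at $x$ is $O(\delta^s)$ at these points, and hence also at $x$. Choosing one function for each record proves (11).

Now take the boxes $W$ from the proof of Theorem 1. Each $m\circ\chi_W$ belongs to the class just considered. Put $\delta_W=(\log n/(n|W|))^{1/(2s+k^*)}$.

If $\delta_W>\delta_0$, estimate $m$ by zero on $W$. Otherwise, run the algorithm of Table 1 with the dictionary $\{(W,g\circ\chi_W^{-1}):g\in\mathcal N_{\delta_W}\}$ and apply Lemma 1(a). In both cases the risk on $W$ is at most $C|W|\delta_W^{2s}$. Summing with (5) gives the upper bound.

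For the lower bound, put $h=n^{-1/(2s+k^*)}$. Apply Assouad's lemma to order $h^{-k^*}$ disjoint smooth bumps of height $c_0h^s$, with width $h$ in the first $k$ coordinates and $h^{s/s'}$ in the others. □

## B. Lemmas

**Lemma 1** (local oracle inequality)**.** *Assume (A1) and $|m|\le M$.*

*(a) Run the algorithm of Table 1 with any finite set $\mathcal E$ of measurable pairs $(T,g)$ such that $|g|\le M$. For every $(T,g)\in\mathcal E$,*

$$E\int_T(\hat m-m)^2dP_X\le\int_T(g-m)^2dP_X+\frac{2\log|\mathcal E|}{\eta n}.$$

*(b) The dictionary of section 3 satisfies $\log|\mathcal E|\le Cd^{\max(q,1)}\log n$. With this dictionary, the inequality holds for every window and every fit, with last term $C(\sigma^2+M^2)d^{\max(q,1)}\log n/n$. Here $C$ depends only on $K,D,q$ and an upper bound for $dP_X/d\mu$.*

**Proof.** (a) Condition on $X_i$ and on the earlier observations. For a pair with $X_i\in T$, put

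$$e=g(X_i)-\hat m_i(X_i),\qquad u=\eta e\,\big(m(X_i)-\hat m_i(X_i)\big).$$

Then $|u|\le1/2$ and $u^2\le4M^2\eta^2e^2$. The conditional mean of the update factor is

$$\exp\{u+\eta^2\sigma^2e^2/2-\eta e^2/2\}=\exp\{u-4M^2\eta^2e^2\}\le\exp\{u-u^2\}\le1+u.$$

By the definition of $\hat m_i$, the $w_i$-weighted sum of the values $u$ is zero. Hence $E\sum_{\mathcal E}w_{n+1}\le|\mathcal E|$. By Jensen's inequality,

$$\frac\eta2\sum_{i=1}^nE\int_T\big[(\hat m_i-m)^2-(g-m)^2\big]dP_X=E\log w_{n+1}(T,g)\le\log|\mathcal E|.$$

Convexity of the square gives (a).

(b) The families (2) and (3) have $v\le Cd^{\max(q,1)}$ real parameters. Membership in a window, or in the subgraph of a fit, is a Boolean combination of boundedly many polynomial inequalities of bounded degree in these parameters. Such families have VC dimension $O(v)$ (Goldberg and Jerrum, 1995).

A family of functions bounded by one, whose subgraphs have VC dimension $O(v)$, has a $1/n$-net in $L^1(\mu)$ of size $n^{O(v)}$ (Haussler, 1992). This bounds $|\mathcal E|$. By (4), passing from a pair in $\mathcal E$ to an arbitrary pair changes the two integrals by at most $CM^2/n$. □

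Integrals over a leaf are taken with respect to its $(d-k)$-dimensional Lebesgue measure.

**Lemma 2** (conditional densities)**.** *Every ruling has a set of leaves, called regular, and a σ-finite measure $\nu_0$ on this set, such that*

$$\int_\Omega f\,dx=\int\Big(\int_LfJ_L\Big)d\nu_0(L)$$

*for all Borel $f\ge0$. Here $J_L=|\det\Xi_L|\not\equiv0$, where $\Xi_L$ is an affine map from the plane of $L$ to the $k\times k$ matrices.*

**Proof.** Given $x_0\in G$, take orthonormal coordinates $(z,t)\in\mathbb R^k\times\mathbb R^{d-k}$, centred at $x_0$, with $V(x_0)=\{z=0\}$. For $y$ in a small open ball, the leaf through $(y,0)$ lies in the plane parametrized by

$$\Phi(y,t)=(y+\Theta(y)t,\ t),$$

where $\Theta$ is Lipschitz.

Let $O$ be the set of $(y,t)$ such that $\Phi(y,t)$ belongs to that leaf. This set is open, because a compact path in a leaf stays in $\Omega$ under small perturbations. On $O$ the map $\Phi$ is locally Lipschitz. It is injective, since distinct leaves are disjoint. By invariance of domain, $\Phi(O)$ is an open union of leaves.

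Countably many of these sets cover $G$. In each chart, keep the $y$ at which $\Theta$ is differentiable and whose leaf lies in no earlier chart. These are the regular leaves. By Rademacher's theorem, they cover $G$ up to a null set.

At such $y$, the Jacobian of $\Phi$ is

$$\big|\det\big(I_k+\partial_y[\Theta(y)t]\big)\big| .$$

The matrix is affine in $t$ and equals $I_k$ at $t=0$. The area formula and Fubini's theorem give the result, once the constant ratio between $dt$ and the measure on each leaf is absorbed in $\nu_0$. □

**Lemma 3** (rational Taylor coefficients)**.** *Let $m$ be $(k,q)$-ruled, with locally finite $s$-Hölder norm, and let $L$ be a regular leaf. Take orthonormal coordinates $(z,t)$ in which $L\subset\{z=0\}$. For $(0,t)\in L$, let $\tau(\cdot,t)$ be the Taylor polynomial of degree $r$ of $m(\cdot,t)$ at $z=0$. If $K\ge\min\{d,k(N+1)\}$, there are $P,Q$ of the form (3) such that $\tau=P/Q$ for almost every $(z,t)$ with $(0,t)\in L$.*

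**Proof.** The idea is to interpolate $m$ from $N$ nearby leaves and then let them converge to $L$.

Let $y_0$ be the index of $L$ in its chart, and place the origin at the corresponding point of $L$. For small $u\in\mathbb R^k$, the plane with index $y_0+u$ is a graph $z=\zeta_u(t)$, with $\zeta_u$ affine. Since $\Theta$ is differentiable at $y_0$,

$$\zeta_u(t)=\Gamma(t)u+o(|u|)$$

coefficientwise, where $\Gamma$ is affine in $t$. The matrix $\Gamma(0)$ is invertible, because the ball that indexes the chart is transversal to $L$.

Define the Vandermonde determinant

$$\mathcal V(w_1,\dots,w_N)=\det(w_i^\beta)_{i\le N,\,|\beta|\le r},\qquad w_i\in\mathbb R^k.$$

It has degree at most $Nr$. Fix $u_1,\dots,u_N$ with $\mathcal V(u_1,\dots,u_N)\ne0$. For small $h>0$, put $w_i(t)=\zeta_{hu_i}(t)/h$. Let $p_i(t)$ be the polynomial of degree at most $q$ that equals $m$ on the leaf with index $y_0+hu_i$. Define

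$$Q_h(t)=\mathcal V(w_1(t),\dots,w_N(t)),$$

$$P_h(z,t)=\sum_{i=1}^Np_i(t)\,\mathcal V\big(w_1(t),\dots,z/h,\dots,w_N(t)\big),$$

where $z/h$ is in position $i$. The determinants involve at most $k(N+1)$ linear forms of $x$. So $(P_h,Q_h)$ has the form (3), with a matrix $U_h$ that we may take to have $\min\{d,k(N+1)\}$ orthonormal rows, padded with zero rows.

As $h\to0$, $Q_h$ converges to

$$Q(t)=\mathcal V(\Gamma(t)u_1,\dots,\Gamma(t)u_N).$$

We have $Q(0)\ne0$, since invertible linear maps preserve unisolvence.

Fix $t$ with $(0,t)\in L$ and $Q(t)\ne0$. For small $h$, the points $(hw_i(t),t)$ lie in their respective leaves, by the openness of $O$ in Lemma 2. By Cramer's rule, $P_h(\cdot,t)/Q_h(t)$ is then the polynomial of degree at most $r$ that interpolates $m(\cdot,t)$ at the nodes $hw_i(t)$.

Its difference from $\tau(\cdot,t)$ is $O(h^s)$ at these nodes, and the points $w_i(t)$ converge to a unisolvent set. So the coefficient of $z^\beta$ in the difference is $O(h^{s-|\beta|})$. This tends to zero because $|\beta|\le r<s$.

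Thus $P_h\to Q\tau$ pointwise on the nonempty open set $\{(z,t):(0,t)\in L,\ Q(t)\ne0\}$. The degrees are bounded, so $P_h$ converges coefficientwise to a polynomial $P$, and $P=Q\tau$ on that set.

Finally, along a subsequence, $U_h$ converges to some $U$. The linear spaces of pairs (3) associated with these matrices are rotations of one another, and they converge to the space associated with $U$. Hence $(P,Q)$ has the form (3). □

**Lemma 4** (covering inequality)**.** *Let $\Omega$ be bounded and carry a ruling of codimension $k$, and let $0<\delta\le\rho/16$. For $x$ in a regular leaf with $\operatorname{dist}(x,\Omega^c)\ge\rho/2$, let $T_x$ be the ellipsoid centred at $x$ with semi-axes $\rho/4$ along the leaf and $2\delta$ across it. If $\psi\ge0$ is bounded, measurable and vanishes within distance $\rho$ of $\Omega^c$, then*

$$\int\psi\le C\delta^{-k}\sup_x\int_{T_x}\psi ,$$

*where $C$ depends only on $d$, $\rho$ and $|\Omega|$.*

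**Proof.** Let $S$ be the supremum, and let $\bar\psi(x)$ be the mean of $\psi$ over $B(x,\delta)$. Then $\int\bar\psi=\int\psi$.

Fix a regular leaf $L$, and choose a maximal $\rho/16$-separated subset $\{x_j\}$ of $L\cap\{\bar\psi>0\}$. In the plane of $L$, take the closed discs $B_j$ of radius $\rho/16$ centred at the $x_j$. They lie in $L$, cover $L\cap\{\bar\psi>0\}$ and have bounded overlap.

The $\delta$-neighbourhood of $B_j$ is contained in $T_{x_j}$. A ball of radius $\delta$ meets $B_j$ in measure at most $C\delta^{d-k}$. By Fubini's theorem,

$$\int_{B_j}\bar\psi\le C\delta^{-k}S.$$

The function $J_L$ is the absolute value of a polynomial of degree at most $k$. By equivalence of norms, $\sup_{B_j}J_L\le C\int_{B_j}J_L$, whatever its coefficients are. Therefore

$$\int_L\bar\psi J_L\le C\delta^{-k}S\sum_j\int_{B_j}J_L\le C\delta^{-k}S\int_LJ_L .$$

Integrate with respect to $\nu_0$. By Lemma 2, the left side becomes $\int\psi$ and the last integral becomes $|\Omega|$. □
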